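# Sharp Oracle Complexity of Combinatorial Detection via Spherical Caps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smallest risk with which a combinatorial structure can be detected by an algorithm that makes $T$ queries to a statistical oracle. Wang, Gu and Liu (2015) bound this risk from below through the overlap of two random structures. We prove a lower bound in terms of the prior mass that spherical caps can cover, and show that a scan over one-dimensional projections attains it. The two bounds hold for every structure class, every prior, and every Gaussian hidden direction model with polynomially bounded $\chi^2$-divergence. They agree up to a polynomial factor in the budget and a constant factor in the level of the caps. For sparse shifted mean mixtures and for principal component detection we also find the sharp level. For sparse sets and perfect matchings, this gives the exponent of the oracle complexity, with its leading constant, throughout the intractable region of the shifted mean problem. The constant involves the Ingster–Donoho–Jin boundary. The main tool is a dimension-free inequality that bounds all moment tensors of a random nonnegative unit vector by the mass of its heaviest cap.

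## 1 Introduction

How many interactions with the data are needed to detect a hidden combinatorial structure? Let $\mathcal C$ be a class of subsets of $[d]$ of size $s$. We test $\boldsymbol X\sim\mathbb P_0$ against $\boldsymbol X\sim\mathbb P_S$, where $S$ is drawn from a prior $\pi$ on $\mathcal C$. An algorithm submits $T$ bounded functions and learns their expectations to the accuracy of an effective sample size $N$.

For the uniform prior, the main theorem of Wang, Gu and Liu (2015), henceforth WGL, bounds the risk from below by essentially

$$1-T\cdot\sup_q|\mathcal C(q)|/|\mathcal C|, \tag{1.1}$$

where $\mathcal C(q)$ is the set of alternatives that the query $q$ distinguishes from the null. For symmetric classes, they then control $|\mathcal C(q)|$ by the upper tail of the overlap $|S\cap S'|$. This approach leaves three gaps.

- It has no general converse. Tests are designed separately for each class, and a large $\mathcal C(q)$ may come from a query that cannot be evaluated efficiently.
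- The overlap tail gives the wrong exponent. For perfect matchings, it can certify only $d^{o(1)}$ queries when superpolynomially many are needed (§6.2).
- The bound ignores the capacity of the query space, which changes the answer at large budgets.

We address all three. Put $v_S=\mathbf 1_S/\sqrt s$. A *cap at level $\rho$* is a set $\{S:\langle w,v_S\rangle\ge\rho\}$, where $w$ is a unit vector. Let $M_T(\rho)$ be the largest prior mass of a union of $T$ such caps. Theorem 4.3 shows that the optimal risk $R^*$ satisfies

$$R^*(T,N)\ge1-M_{KT}(\rho_N/5),\qquad R^*(KT,N)\le1-M_T(C\rho_N)+4\xi. \tag{1.2}$$

Here $K=\mathrm{poly}(N)\log(e|\mathcal C|)$, $C$ is a constant, and $\xi$ is the tail probability of the oracle. The level $\rho_N$ is the correlation at which one projection of the data has $\chi^2$-divergence $1/N$ from the null. Up to $K$ and $C$, the model enters only through $\rho_N$ and the structure class only through $M_T$. No symmetry is required, and the algorithm may be adaptive and randomized. The test in the upper bound applies scalar functions to projections $\langle w,\boldsymbol X\rangle$ fixed in advance.

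The reason for (1.2) is as follows. If one query distinguishes a set of alternatives, then the mixtures over that set are far from the null, so some moment tensor of $v_S$ is large. Since $v_S$ has nonnegative entries, a large moment tensor forces a heavy cap (Theorem 4.5). We remove that cap and repeat. A few caps then cover everything the query distinguishes.

For the two models of WGL we sharpen the levels in (1.2), still for every class (Theorems 5.1 and 6.1). For sparse sets and perfect matchings, this yields the exponents

$$L_{\rm SM}=\frac{2\varrho(\zeta)\log(n\beta^2)\log(d/s)}{\beta^2},\qquad L_{\rm PC}=\frac{16s^2\log^2(d/s)}{n\beta^2}. \tag{1.3}$$

Here $n$ is the sample size, $\beta$ is the signal strength, and $\varrho(\zeta)$ is the Ingster–Donoho–Jin boundary at a parameter specified in §5.2. In the intractable region of shifted mean detection, the optimal risk drops from one to zero at $\log T=(1+o(1))L_{\rm SM}$. In principal component detection, it drops when the query space reaches size $\exp\{(1+o(1))L_{\rm PC}\}$. There we determine the exponent of the number of rounds within a factor of two.

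### 1.1 Related Works

The oracle model descends from Kearns (1998) and Feldman et al. (2013). The latter bound the query complexity through the average correlation within large sets of alternatives, which they estimate by overlap tails. Fan et al. (2018) apply the approach of WGL to sparse mixtures. The statistical dimension of Brennan et al. (2021) is also a tail functional of a pair of alternatives, and Chen et al. (2025) relate it to an optimized Franz–Parisi criterion. Choi, Patil and Rinaldo (2026) use overlaps to obtain low-degree thresholds, at polynomial order, for several graph classes. Finer arguments are known for particular priors, such as the uniform prior on the cube (Feldman, Perkins and Vempala, 2015) or the sphere (Diakonikolas et al., 2023).

The closest general result is that of Feldman (2017). He characterizes the query complexity of any testing problem by covers whose sets are defined by arbitrary queries. Our covering viewpoint comes from that work. Its characterization is an optimization over all bounded functions on the sample space. For the problems considered here, we solve this optimization up to the factors in (1.2): functions of a single projection suffice.

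The proof of Theorem 4.5 is a form of dependent random choice (Fox and Sudakov, 2011). It is close in spirit to the sifting argument of Kelley and Meka (2023) and to the conditioning used for nonnegative tensors by Barak, Kelner and Steurer (2014). Hidden direction models were brought into this literature by Diakonikolas, Kane and Stewart (2017). Our tests for sparse sets scan small subsets of coordinates, as do WGL, Holtzman et al. (2020) and Ding et al. (2024). The last two papers obtain running time $\exp\{\widetilde O(s^2/(n\beta^2))\}$ for sparse principal components, and Ding et al. give low-degree evidence for this order. The boundary $\varrho$ is due to Ingster (1997) and Donoho and Jin (2004).

## 2 Background

Write $L_S=\mathrm d\mathbb P_S/\mathrm d\mathbb P_0$, and let $\mathbb E_0,\mathbb E_S$ denote expectations under $\mathbb P_0,\mathbb P_S$. For a distribution $\nu$ on $\mathcal C$, put $\mathbb P_\nu=\sum_S\nu(S)\mathbb P_S$. In §4, the $v_S$ may be any finite family of unit vectors with nonnegative entries.

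**Hidden Direction Models:** Here $\mathbb P_0=\mathcal N(0,\mathbf I_d)$ and $L_S(\mathbf x)=f(\langle v_S,\mathbf x\rangle)$, where $f$ is a square-integrable density with respect to $\mathcal N(0,1)$. Let $a_k$ be the square of the $k$-th orthonormal Hermite coefficient of $f$. Then

$$\mathbb E_0[L_SL_{S'}]=h(\langle v_S,v_{S'}\rangle),\qquad h(u)=1+\sum_{k\ge1}a_ku^k. \tag{2.1}$$

Both models of WGL have this form. Their functions $h$ are computed in Lemmas 5.1 and 6.1 of that paper.

**Shifted Mean Detection:** $\mathbb P_S=(1-\alpha)\mathcal N(0,\mathbf I_d)+\alpha\mathcal N(\beta\mathbf 1_S,\mathbf I_d)$. We have $h(u)=1+\alpha^2(e^{s\beta^2u}-1)$ and $L_S\ge1-\alpha$.

**Principal Component Detection:** $\mathbb P_S=\mathcal N(0,\mathbf I_d+\beta v_Sv_S^\top)$ with $0<\beta<1$. We have $h(u)=(1-\beta^2u^2)^{-1/2}$ and $L_S\ge(1+\beta)^{-1/2}$.

**Caps:** For a unit vector $w$ and $\rho\ge0$, let $H(w,\rho)=\{S\in\mathcal C:\langle w,v_S\rangle\ge\rho\}$. Define

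$$\Phi_\nu(\rho)=\max_w\nu(H(w,\rho)),\qquad M_T(\rho)=\max_{w_1,\dots,w_T}\pi\Big(\bigcup_{t\le T}H(w_t,\rho)\Big),$$

and write $\Phi=\Phi_\pi$. Always $M_T\le T\Phi$. If $\pi$ is uniform and a group of coordinate permutations acts transitively on $\mathcal C$, then random translates of the best cap give $M_T\ge1-e^{-T\Phi}$.

**Spread Classes:** We call $(\mathcal C,\pi)$ *spread* if $\pi(\mathcal K\subseteq S)\le(es/d)^{|\mathcal K|}$ for every $\mathcal K\subseteq[d]$. Uniform $s$-subsets are spread. So are uniform perfect matchings of the complete bipartite graph with $d=s^2$ edges, because $(s-k)!/s!\le(e/s)^k$. We need this notion only to evaluate the exponents (1.3).

## 3 Oracle Computational Model

We use the model of WGL, with queries rescaled to $[-1,1]$.

**Definition 3.1.** An algorithm has a query space $\mathcal Q$ of functions with values in $[-1,1]$. It makes at most $T$ queries, possibly adaptively and at random, and outputs $\phi\in\{0,1\}$. An oracle specifies, for each hypothesis $\mathbb P$, a joint law of responses $(Z_q)_{q\in\mathcal Q}$. It is *$N$-valid* if, with probability at least $1-2\xi$,

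$$|Z_q-\mathbb E_{\mathbb P}q|\le\tau_{\mathbb P}(q):=\max\Big\{\frac2{3N},\sqrt{\frac{2\operatorname{Var}_{\mathbb P}q}{N}}\Big\}\quad\text{for all }q\in\mathcal Q.$$

Here $0<\xi<1/4$. With $n$ observations and a finite query space, WGL take

$$N=n/\bar\eta,\qquad\bar\eta=\log|\mathcal Q|+\log(1/\xi). \tag{3.1}$$

Our theorems treat $N$ as a free parameter, and our corollaries use (3.1). An $N$-valid oracle is also valid for every smaller $N$.

**Risk Measure:** The risk is the type-I error plus the $\pi$-average of the type-II errors. Let $R^*(T,N)$ be the infimum, over algorithms with $T$ rounds, of the worst risk over $N$-valid oracles. Let $R^\circ(T,N)\ge R^*(T,N)$ be the same infimum under the further restriction $|\mathcal Q|\le T$. A sequence of algorithms is *powerful* if its worst risk tends to zero, and *powerless* if its worst risk is at least $1-o(1)$.

The oracles in our lower bounds do not depend on the final test $\phi$. The bounds therefore also hold when the test is chosen after the oracle, as in WGL. These oracles repeat their answer to a repeated query, so we may assume $T\le|\mathcal Q|$.

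## 4 Computational Lower Bound

In §4.1 we state the general lower bound and its converse. In §4.2 we describe the alternatives that a single query can distinguish.

### 4.1 General Theory

**Condition 4.1.** There is a nondecreasing $h:[0,1]\to[1,\infty)$ with $h(1)>1$ such that $\mathbb E_0[L_SL_{S'}]=h(\langle v_S,v_{S'}\rangle)$ for all $S,S'\in\mathcal C$.

This is the regularity condition of WGL without its symmetry requirement. The data need not be Gaussian. When $h$ is a power series as in (2.1) with $a_k\ge0$, put

$$\chi(\rho)=\Big(\sum_{k\ge1}a_k\rho^{2k}\Big)^{1/2}.$$

In a hidden direction model, $\chi(\rho)^2$ is the $\chi^2$-divergence from the null of a projection whose correlation with $v_S$ is $\rho$. Let $\lambda\in[0,1]$ satisfy $L_S\ge\lambda$ for all $S$; the choice $\lambda=0$ is always allowed. Set

$$c^*=\max\{2\lambda,2/9\},\qquad c^\circ=2(1+\sqrt\lambda)^2.$$

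**Theorem 4.2.** Assume Condition 4.1. Let $N\ge1$ and $\epsilon\in(0,1)$, and let $(R,c)$ be either $(R^*,c^*)$ or $(R^\circ,c^\circ)$. In (i) and (ii), assume that $h$ is a power series as in (2.1) with $a_k\ge0$.

(i) If $\chi(\rho)^2\le(1-\epsilon)^2c/N$, then

$$R(T,N)\ge1-M_{KT}(\rho),\qquad K=3\Big\lceil\frac{N\chi(1)^2\log(e|\mathcal C|)}{c\epsilon^2}\Big\rceil.$$

(ii) If $\rho_1,\rho_2,\ldots\ge0$ satisfy $\sum_ka_k\rho_k^{2k}\le(1-\epsilon)^2c/N$, then

$$R(T,N)\ge1-\frac{3TN}{c\epsilon^2}\sum_{k\ge1}a_k\Phi(\rho_k).$$

(iii) For general $h$, let $\rho>0$ satisfy $(1+\epsilon)\rho^2\le1$ and $h((1+\epsilon)\rho^2)-1\le(1-\epsilon)c/N$. Let $k\ge1$ be an integer with $(1+\epsilon)^k\ge4N(h(1)-1)/(c\epsilon)$. Then $R(T,N)\ge1-M_{KT}(\rho)$ with $K=3\lceil\rho^{-2k}\log(e|\mathcal C|)\rceil$.

*Proof.* We combine Lemma 4.4 and Theorem 4.5 below. See §7.3. ∎

Part (ii) has the form of (1.1), and it remains useful when $\chi(1)$ is exponentially large. Part (iii) covers every model allowed by the condition of WGL. The next theorem shows that part (i) is attained.

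**Theorem 4.3.** Consider a hidden direction model with $1/N\le\chi(1)^2\le N^B$, where $N\ge1$ and $B\ge0$. Define $\rho_N$ by $N\chi(\rho_N)^2=1$, and put

$$K=\lceil60N^{B+1}\log(e|\mathcal C|)\rceil,\qquad C_B=84\sqrt{2B+3}.$$

For every class $\mathcal C$, prior $\pi$ and budget $T$,

$$R^*(T,N)\ge1-M_{KT}(\rho_N/5),\qquad R^\circ(KT,N)\le1-M_T(C_B\rho_N)+4\xi.$$

The upper bound uses nonadaptive queries of the form $g(\langle w,\mathbf x\rangle)$.

*Proof.* Hypercontractivity converts a large $\chi^2$-divergence into a bounded query. See §7.4. ∎

Since $\log|\mathcal C|\le d$ for a class of subsets, $K$ is polynomial in $N$ and $d$. The test takes the covering directions as given. We make no claim about the cost of finding them for a general class.

A polynomial factor $K$ cannot be avoided. Consider principal component detection with $\beta\le1/2$ and $J=\lfloor c'N\beta^2\rfloor$ disjoint sets, where $c'$ is a small constant and $J$ is large. The query $J^{-1}\sum_S\mathbb 1\{|\langle v_S,\mathbf x\rangle|>1\}$ has a mean shift of order $\beta/J$ and a tolerance of order $(JN)^{-1/2}$, so it solves the problem alone. By Bessel's inequality, a cap at level $\rho_N/5$ contains only $O(\beta\sqrt N)$ of the sets. Hence $K$ must be at least of order $\beta\sqrt N$.

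### 4.2 Characterization of Distinguishable Distributions

For a query $q$, write $\Delta_S=\mathbb E_Sq-\mathbb E_0q$. Let $\tau_0,\tau_S$ be its tolerances and $\sigma_0,\sigma_S$ its standard deviations under $\mathbb P_0,\mathbb P_S$. Define

$$\mathcal D^*(q)=\{S:|\Delta_S|>\tau_S\},\qquad\mathcal D^\circ(q)=\{S:|\Delta_S|>\tau_0+\tau_S\}.$$

Call $A\subseteq\mathcal C$ *$c$-separated* if $\chi^2(\mathbb P_\nu,\mathbb P_0)>c/N$ for every distribution $\nu$ supported on $A$.

**Lemma 4.4.** Let $N\ge1$. The maxima below are over all lists of $T$ queries.

(a) $R^*(T,N)\ge1-\max\pi(\bigcup_t\mathcal D^*(q_t))$.

(b) With $W=\max\pi(\bigcup_t\mathcal D^\circ(q_t))$, we have $1-W\le R^\circ(T,N)\le1-W+4\xi$.

(c) Each $\mathcal D^*(q)$ is contained in a union of three $c^*$-separated sets. Each $\mathcal D^\circ(q)$ is contained in a union of two $c^\circ$-separated sets.

*Proof.* The oracle in (a) is that of Feldman et al. (2013), and the oracle in (b) adapts that of WGL. See §7.1. ∎

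The next inequality takes the place of the overlap estimate of WGL.

**Theorem 4.5.** Let $S,S'$ be independent draws from any distribution $\nu$ on $\mathcal C$. For every $\rho\ge0$ and every integer $k\ge1$,

$$\big(\mathbb E\langle v_S,v_{S'}\rangle^k\big)^{1/2}=\big\|\mathbb E\,v_S^{\otimes k}\big\|_2\le\rho^k+\sqrt{\Phi_\nu(\rho)}. \tag{4.1}$$

*Proof.* We reweight $\nu$ by a monomial of degree $k-1$ and use the cap around the reweighted mean. See §7.2. ∎

Nonnegativity is essential. For the uniform distribution on $\{\pm d^{-1/2}\}^d$ and $k=2$, the left-hand side is $d^{-1/2}$. At $\rho=d^{-1/3}$, Hoeffding's inequality makes the right-hand side $(1+o(1))d^{-2/3}$.

## 5 Implication for Shifted Mean Detection

We first find the sharp level of the caps for an arbitrary class. We then evaluate the resulting complexity for spread classes.

### 5.1 Computational Lower Bound and Upper Bound

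Put $\theta_S=\beta\mathbf 1_S$ and $m=\beta\sqrt s$. Define

$$\Psi_\nu(z)=\Phi_\nu(\sqrt z/m)=\max_w\nu\{S:\langle w,\theta_S\rangle\ge\sqrt z\},\qquad\Psi=\Psi_\pi.$$

The Ingster–Donoho–Jin boundary is

$$\varrho(\zeta)=\begin{cases}\zeta-1/2,&1/2<\zeta\le3/4,\\(1-\sqrt{1-\zeta})^2,&3/4<\zeta<1.\end{cases}$$

**Theorem 5.1.** Fix $\zeta\in(1/2,1)$ and $\epsilon\in(0,1)$. Let $N\to\infty$ and $\alpha=N^{-\zeta+o(1)}$, and put $z_\pm=(1\pm\epsilon)\,2\varrho(\zeta)\log N$. There is a constant $C=C(\zeta,\epsilon)$ such that the following hold for large $N$, uniformly in $d,\mathcal C,\pi,T$ and $m\ge1$.

(i) With $K=\lceil e^{Cm^2}\log(e|\mathcal C|)\rceil$,

$$1-M_{KT}(\sqrt{z_-}/m)\le R^*(T,N)\le R^\circ(T,N)\le1-M_T(\sqrt{z_+}/m)+4\xi.$$

(ii) With the maximum taken over integers,

$$R^*(T,N)\ge1-T\,m^{C\log N}\max_{k\ge0}\,m^{2k}\,\Psi(z_-+k/11).$$

*Proof.* For $\zeta>3/4$ the $\chi^2$-divergence gives the wrong constant. We use a norm of order below two, after locating a cap on which the mixture behaves like a single Gaussian shift. See §7.5. ∎

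When cap masses decay fast enough, the maximum in (ii) is controlled by the term $k=0$. The factor $e^{Cm^2}$ of (i) is then replaced by $m^{C\log N}$.

### 5.2 Computational and Statistical Phase Transition

Following WGL, let

$$s=d^{p_s+o(1)},\quad\beta=d^{-p_\beta+o(1)},\quad n=d^{p_n+o(1)},\quad\alpha=d^{-p_\alpha+o(1)}.$$

Perfect matchings have $p_s=1/2$. The interior of their computationally intractable region is

$$(p_n-2p_\alpha)_++(2p_s-1)_+<2p_\beta<\min\{p_s,\;p_n-p_\alpha\}. \tag{5.1}$$

In this region they exclude polynomial budgets and give a scan with exponentially many queries, but the two bounds do not meet. Condition (5.1) implies $p_s<1$ and

$$\zeta:=p_\alpha/(p_n-2p_\beta)\in(1/2,1).$$

**Corollary 5.2.** Let $(\mathcal C,\pi)$ be spread and let (5.1) hold. Use the tolerance (3.1), with $\xi\to0$ and $\log(1/\xi)=O(\log d)$. Fix $\epsilon\in(0,1)$, and let $L_{\rm SM}$ be as in (1.3).

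(i) Every algorithm with $\log T\le(1-\epsilon)L_{\rm SM}$ is powerless.

(ii) Some nonadaptive algorithm with $\log T\le(1+\epsilon)L_{\rm SM}$ is powerful.

*Proof.* See §7.6. ∎

The exponent has a simple reading. The algorithm must guess $2\varrho(\zeta)\log(n\beta^2)/\beta^2$ elements of $S$, and each guess costs a factor $d/s$. The sample size appears as $n\beta^2$ because the capacity of the query space is $\beta^{-2}$ up to logarithmic factors.

## 6 Implication for Sparse Principal Component Detection

### 6.1 Computational Lower Bound and Upper Bound

**Theorem 6.1.** For each $\epsilon\in(0,1)$ there are $\beta_0,N_0>0$ such that the following holds whenever $\beta\le\beta_0$ and $N\ge N_0$. Put

$$\rho_*^2=\frac4{\beta\sqrt N},\qquad K=3\lceil N\beta^2\log(e|\mathcal C|)/\epsilon^2\rceil.$$

For every class $\mathcal C$, prior $\pi$ and budget $T$,

$$1-M_{KT}((1-\epsilon)\rho_*)\le R^\circ(T,N)\le1-M_T((1+\epsilon)\rho_*)+4\xi.$$

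Moreover, $R^*(T,N)\ge1-M_{KT}((1-\epsilon)\rho_*/\sqrt2)$.

*Proof.* See §7.7. ∎

### 6.2 Computational and Statistical Phase Transition

**Corollary 6.2.** Let $(\mathcal C,\pi)$ be spread. Assume $\beta\to0$, $s\log d=o(n\beta^2)$ and $n\beta^2=o(\min\{s^2,d^2/s^2\})$. Use the tolerance (3.1), with $\xi\to0$ and $\log(1/\xi)=O(\log d)$. Fix $\epsilon\in(0,1/2)$, and let $L_{\rm PC}$ be as in (1.3).

(i) Every algorithm with $\log|\mathcal Q|\le(1-\epsilon)L_{\rm PC}$ is powerless.

(ii) Some nonadaptive algorithm with $\log T=\log|\mathcal Q|\le(1+\epsilon)L_{\rm PC}$ is powerful.

(iii) Every algorithm with $\log T\le(1/2-\epsilon)L_{\rm PC}$ is powerless, whatever the size of $\mathcal Q$.

*Proof.* See §7.8. ∎

For $s=d^{1/8}$, the exponent in Lemma 6.2 of WGL has order $\sqrt{L_{\rm PC}\log(1/\xi)}$. Part of our gain comes from retaining the capacity in (3.1).

To see the gain from caps alone, treat $N$ as given and take perfect matchings with $\beta\to0$. Suppose that $t=s\rho_*^2\to\infty$ and $t\log t=o(\log d)$. Two independent matchings share exactly $j\le s-2$ edges with probability at least $1/(3\cdot j!)$, and $h(j/s)-1\ge8j^2/(t^2N)$. Take $j$ to be a constant multiple of $t$. Then the overlap estimate of WGL and the statistical dimension of Brennan et al. (2021) each certify at most $e^{O(t\log t)}=d^{o(1)}$ queries. Theorem 6.1 and Lemma 7.1 show that the true number is $d^{\Theta(t)}$, which is superpolynomial.

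## 7 Proof of Theoretical Results

We prove the results of §4–§6 and end with an auxiliary lemma on spread classes.

### 7.1 Proof of Lemma 4.4

(a) Under the null, the oracle returns $\mathbb E_0q$. Under $\mathbb P_S$, it returns $\mathbb E_0q$ if $S\notin\mathcal D^*(q)$ and $\mathbb E_Sq$ otherwise. This oracle is valid with probability one.

Fix the random seed of the algorithm, and let $q_1,\dots,q_T$ be its queries under the null. Every $S\notin\bigcup_t\mathcal D^*(q_t)$ produces the same transcript as the null. So either the null is rejected, or all these alternatives are missed. Averaging over the seed proves (a).

(b) Let $|\mathcal Q|\le T$ and $A=\mathcal C\setminus\bigcup_{q\in\mathcal Q}\mathcal D^\circ(q)$. We may assume $\pi(A)>0$. For each $S\in A$, choose a response vector $z_S$ whose entry for $q$ is within $\tau_0$ of $\mathbb E_0q$ and within $\tau_S$ of $\mathbb E_Sq$.

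Under $\mathbb P_S$, the oracle answers $z_S$ if $S\in A$ and answers exactly otherwise. Under the null, it draws $S\sim\pi(\cdot\mid A)$ and answers $z_S$. If $\phi_S$ is the probability of rejection on $z_S$, the risk is at least

$$\sum_{S\in A}\pi(S)\Big(\frac{\phi_S}{\pi(A)}+1-\phi_S\Big)\ge\pi(A)\ge1-W.$$

For the upper bound, ask a maximizing list of queries and reject if some response differs from $\mathbb E_0q$ by more than $\tau_0$. This test errs with probability at most $2\xi$ under the null and under each $S\in\bigcup_t\mathcal D^\circ(q_t)$.

(c) For bounded $g$, the Cauchy–Schwarz inequality gives

$$|\mathbb E_{\mathbb P_\nu}g-\mathbb E_0g|^2\le\operatorname{Var}_0(g)\,\chi^2(\mathbb P_\nu,\mathbb P_0). \tag{7.1}$$

If $\sigma_0=0$, all $\Delta_S$ vanish and there is nothing to prove. Otherwise, (7.1) shows that each of the two sets $\{S:\pm\Delta_S>\sigma_0\sqrt{c/N}\}$ is $c$-separated. Also

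$$\sigma_S^2\ge\lambda\,\mathbb E_0(q-\mathbb E_Sq)^2\ge\lambda\sigma_0^2.$$

Hence $\tau_S\ge\sigma_0\sqrt{2\lambda/N}$ and $\tau_0+\tau_S\ge\sigma_0\sqrt{c^\circ/N}$. This settles $\mathcal D^\circ(q)$, and also $\mathcal D^*(q)$ when $c^*=2\lambda$.

It remains to show that $A=\{S:\tau_S<|\Delta_S|\le\sigma_0\sqrt{2/(9N)}\}$ is $(2/9)$-separated. For $S\in A$, the two terms of $\tau_S$ give

$$\sigma_0^2>2/N,\qquad\sigma_S^2<N\Delta_S^2/2\le\sigma_0^2/9.$$

Take $g=(q-\mathbb E_0q)^2$. Then $\mathbb E_0g=\sigma_0^2$ and $\operatorname{Var}_0g\le4\sigma_0^2$, while $\mathbb E_Sg=\sigma_S^2+\Delta_S^2<\sigma_0^2/3$ on $A$. By (7.1), every $\nu$ on $A$ has $\chi^2(\mathbb P_\nu,\mathbb P_0)>\sigma_0^2/9>2/(9N)$. ∎

### 7.2 Proof of Theorem 4.5

Write $v=v_S$, $\varphi=\Phi_\nu(\rho)$ and $x_k=\|\mathbb Ev^{\otimes k}\|_2$, with $x_0=1$. The equality in (4.1) follows from independence. Since $x_k\le1$, we may assume $\rho\le1$.

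For $J=(j_1,\dots,j_{k-1})\in[d]^{k-1}$, let $v^J=v_{j_1}\cdots v_{j_{k-1}}\ge0$. Then

$$\sum_J(v^J)^2=1,\qquad x_{k-1}^2=\sum_J(\mathbb Ev^J)^2,\qquad x_k^2=\sum_J\|\mathbb E[v^Jv]\|_2^2.$$

Choose a unit vector $w_J$ with $\|\mathbb E[v^Jv]\|_2=\mathbb E[v^J\langle w_J,v\rangle]$. Pointwise,

$$\langle w_J,v\rangle\le\rho+(1-\rho)\mathbb 1\{S\in H(w_J,\rho)\}.$$

Multiply by $v^J\ge0$, take expectations, and apply the Cauchy–Schwarz inequality to the last term:

$$\|\mathbb E[v^Jv]\|_2\le\rho\,\mathbb Ev^J+(1-\rho)\sqrt{\varphi\,\mathbb E[(v^J)^2]}.$$

The triangle inequality in $\ell^2([d]^{k-1})$ now gives

$$x_k\le\rho\,x_{k-1}+(1-\rho)\sqrt\varphi.$$

By induction, $x_k\le\rho^k+(1-\rho^k)\sqrt\varphi$. ∎

### 7.3 Proof of Theorem 4.2

We use a greedy covering. Suppose that $\Phi_\nu(\rho)\ge\gamma$ for every $\nu$ supported on $A$. Apply this repeatedly to the uniform distribution on the uncovered part of $A$. After $j$ caps, at most $|\mathcal C|e^{-\gamma j}$ elements remain. Thus

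$$A\text{ is covered by }\lceil\gamma^{-1}\log(e|\mathcal C|)\rceil\text{ caps at level }\rho. \tag{7.2}$$

In (i) and (ii) we have $\chi^2(\mathbb P_\nu,\mathbb P_0)=\sum_ka_k\mathbb E\langle v_S,v_{S'}\rangle^k$. Theorem 4.5 and Minkowski's inequality give

$$\sqrt{\chi^2(\mathbb P_\nu,\mathbb P_0)}\le\Big(\sum_ka_k\rho_k^{2k}\Big)^{1/2}+\Big(\sum_ka_k\Phi_\nu(\rho_k)\Big)^{1/2},$$

where in (i) we take $\rho_k=\rho$. So every $\nu$ on a $c$-separated set $A$ satisfies

$$\sum_ka_k\Phi_\nu(\rho_k)>c\epsilon^2/N. \tag{7.3}$$

(i) By (7.3), we may apply (7.2) with $\gamma=c\epsilon^2/(N\chi(1)^2)$. By Lemma 4.4(c), the set distinguished by any one query is covered by $K$ caps. Parts (a) and (b) of that lemma finish the proof.

(ii) If $\pi(A)>0$, take $\nu=\pi(\cdot\mid A)$, so that $\Phi_\nu\le\Phi/\pi(A)$. Then (7.3) gives $\pi(A)\le N\sum_ka_k\Phi(\rho_k)/(c\epsilon^2)$. Apply Lemma 4.4 and a union bound over at most $3T$ separated sets.

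(iii) Suppose that $\Phi_\nu(\rho)\le\rho^{2k}$. Theorem 4.5 gives $\mathbb E\langle v_S,v_{S'}\rangle^k\le4\rho^{2k}$. By Markov's inequality, the inner product exceeds $(1+\epsilon)\rho^2$ with probability at most $4(1+\epsilon)^{-k}$. Therefore

$$\chi^2(\mathbb P_\nu,\mathbb P_0)\le h((1+\epsilon)\rho^2)-1+4(1+\epsilon)^{-k}(h(1)-1)\le c/N.$$

So (7.2) applies to every $c$-separated set with $\gamma=\rho^{2k}$, and we conclude as in (i). ∎

### 7.4 Proof of Theorem 4.3

The series defining $\chi$ shows that $\chi(\kappa r)\ge\kappa\chi(r)$ for $\kappa\ge1$. Hence $\chi(\rho_N/5)^2\le1/(25N)\le1/(18N)$. The lower bound follows from Theorem 4.2(i) with $\lambda=0$ and $\epsilon=1/2$.

For the upper bound, we may assume $r:=C_B\rho_N/2\le1/2$, since otherwise $M_T(C_B\rho_N)=0$. Below, norms and expectations of scalar functions refer to $G\sim\mathcal N(0,1)$. Let $U_ug(x)=\mathbb Eg(ux+\sqrt{1-u^2}\,G)$. This operator is self-adjoint and multiplies the $k$-th Hermite coefficient by $u^k$. The hypercontractive inequality of Nelson (1973) states that $\|U_ug\|_2\le\|g\|_{1+u^2}$ for $u\in[0,1]$. Under $\mathbb P_S$, a projection with correlation $r$ to $v_S$ has density $F=U_rf$, and $\|F-1\|_2=\chi(r)$.

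**Step 1.** We claim that

$$\Lambda:=\mathbb E\frac{(F-1)^2}{F+1}\ge\frac{12}N.$$

Suppose not. Write $F-1=g_1+g_2$, where $g_2=(F-1)\mathbb 1\{F>2\}$. Then $\|g_1\|_2^2\le3\Lambda<36/N$, $\|g_2\|_1\le3\Lambda<36/N$ and $\|g_2\|_2^2\le N^B$. With $u^2=1/(2B+3)$, Hölder's inequality gives

$$\mathbb Eg_2^{1+u^2}\le(36/N)^{1-u^2}N^{Bu^2}\le36N^{-(1+u^2)/2}.$$

Thus $\chi(ur)\le\|g_1\|_2+\|g_2\|_{1+u^2}<42/\sqrt N$. But $ur=42\rho_N$, so $\chi(ur)\ge42/\sqrt N$. This proves the claim.

**Step 2.** Let $g=(F-1)/(F+1)$. Then $|g|\le1$ and $\mathbb E[g(F-1)]=\mathbb E[g^2(F+1)]=\Lambda$. Let $w_1,\dots,w_T$ attain $M_T(r)$, and put $J=\lceil N\chi(1)\rceil$. We ask the $(J+1)T\le KT$ queries

$$q_{t,j}(\mathbf x)=(U_{j/J}\,g)(\langle w_t,\mathbf x\rangle),\qquad t\le T,\quad0\le j\le J.$$

Suppose that $r_S=\langle w_t,v_S\rangle\ge r$. Take $j=\lfloor Jr/r_S\rfloor$ and $r'=jr_S/J$, so that $0\le r-r'\le1/J$. Since $r\le1/2$, we have $r^k-r'^k\le1/J$ for all $k$. Hence $\|U_{r'}f-F\|_2\le\chi(1)/J\le1/N$.

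For $q=q_{t,j}$ we have $\mathbb E_0q=\mathbb Eg$ and $\mathbb E_Sq=\mathbb E[g\,U_{r'}f]$. Jensen's inequality gives $\mathbb E_0q^2\le\mathbb Eg^2$ and $\mathbb E_Sq^2\le\mathbb E[g^2U_{r'}f]$. Consequently,

$$\Delta_S\ge\Lambda-1/N,\qquad\sigma_0^2+\sigma_S^2\le\Lambda+1/N.$$

As $N\Lambda\ge12$,

$$N(\tau_0+\tau_S)\le4/3+2\sqrt{N\Lambda+1}<N\Lambda-1\le N\Delta_S.$$

So $S\in\mathcal D^\circ(q)$. Lemma 4.4(b) and $M_T(r)\ge M_T(C_B\rho_N)$ complete the proof. ∎

### 7.5 Proof of Theorem 5.1

Write $\varrho=\varrho(\zeta)$. Put $y=2$ if $\zeta\le3/4$, and $y=1/(1-\sqrt{1-\zeta})$ otherwise. Put $u=y^2\varrho$. In both cases,

$$1<y\le2,\qquad u\le1,\qquad(y-1)\varrho=\zeta-\frac1y,\qquad\zeta+(y-1)^2\varrho=\frac{1+u}2. \tag{7.4}$$

Let $e_\theta(\mathbf x)=\exp(\langle\theta,\mathbf x\rangle-\|\theta\|_2^2/2)$ and $g_\nu=\sum_S\nu(S)e_{\theta_S}$. Norms of functions refer to $\mathbb P_0$. We write $\theta,\theta'$ for independent copies of $\theta_S$ under $\nu$. For the lower bounds, fix a query $q$ with $A=\mathcal D^*(q)$ nonempty.

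**Step 1: every mixture on $A$ has a large norm.** Let $\bar q=q-\mathbb E_0q$. For large $N$ we have $\alpha\le1/2$, so $\sigma_S^2\ge\sigma_0^2/2$. Also $\Delta_S=\alpha\mathbb E_0[e_{\theta_S}\bar q]$. With $\kappa=2(y-1)/y\in(0,1]$, every $\nu$ on $A$ therefore satisfies

$$\alpha\,\mathbb E_0[g_\nu|\bar q|]>\max\Big\{\frac2{3N},\frac{\sigma_0}{\sqrt N}\Big\}\ge(2/3)^{1-\kappa}\sigma_0^\kappa N^{-1/y}.$$

Since $|\bar q|\le2$, we have $\|\bar q\|_{y/(y-1)}\le2^{1-\kappa}\sigma_0^\kappa$. Hölder's inequality gives

$$\alpha\|g_\nu\|_y>N^{-1/y}/3. \tag{7.5}$$

**Step 2: mixtures inside a cap.** Suppose that $\nu$ is supported on $\{S:\langle w,\theta_S\rangle\ge\sqrt z\}$. Put $E=e_{\sqrt z\,w}$ and $b=2-y\ge0$. Hölder's inequality gives

$$\mathbb E_0g_\nu^y\le\big(\mathbb E_0[g_\nu^2E^{-b}]\big)^{y/2}\big(\mathbb E_0E^y\big)^{b/2}.$$

Here $\mathbb E_0E^y=e^{y(y-1)z/2}$, and

$$\begin{aligned}\mathbb E_0[e_\theta e_{\theta'}E^{-b}]&=\exp\{\langle\theta,\theta'\rangle-b\sqrt z\langle w,\theta+\theta'\rangle+(b^2+b)z/2\}\\&\le\exp\{\langle\theta,\theta'\rangle-z+y(y-1)z/2\}.\end{aligned}$$

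Hence

$$\|g_\nu\|_y\le e^{(y-1)z/2}\big(\mathbb Ee^{\langle\theta,\theta'\rangle-z}\big)^{1/2}. \tag{7.6}$$

Let $I=\lceil2/(\epsilon(y-1))\rceil$ and $z_i=iz_-/I$ for $0\le i\le I$. Suppose that $i<I$ and that $\nu$ is supported on $A\cap\{S:\langle w,\theta_S\rangle\ge\sqrt{z_i}\}$. We claim that, for large $N$,

$$\mathbb Ee^{\langle\theta,\theta'\rangle}>10e^{z_{i+1}}. \tag{7.7}$$

Otherwise, (7.6) and (7.4) give

$$\|g_\nu\|_y\le\sqrt{10}\,e^{(y-1)z_-/2+z_-/(2I)}\le\sqrt{10}\,N^{(1-\epsilon/2)(\zeta-1/y)}.$$

This contradicts (7.5), because $\alpha=N^{-\zeta+o(1)}$ and $\zeta>1/y$.

**Step 3: choosing the cap.** Let $\gamma\in(0,1]$, and suppose that a distribution $\nu_0$ on $A$ satisfies

$$\Psi_{\nu_0}(z_-)<\gamma^I. \tag{7.8}$$

Since $\Psi_{\nu_0}(0)=1$, some $i<I$ has $\Psi_{\nu_0}(z_i)\ge\gamma^i$ and $\Psi_{\nu_0}(z_{i+1})<\gamma^{i+1}$. Let $\nu$ be $\nu_0$ conditioned on a cap attaining $\Psi_{\nu_0}(z_i)$. Then $\nu\le\gamma^{-I}\nu_0$, $\Psi_\nu(z_{i+1})\le\gamma$, and (7.7) holds for $\nu$. By Theorem 4.5, for all $z>0$ and $k\ge0$,

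$$\mathbb E\langle\theta,\theta'\rangle^k\le2z^k+2m^{2k}\Psi_\nu(z). \tag{7.9}$$

**Lower bound in (i).** Take $\gamma=e^{-m^2}$. If (7.8) held, then (7.9) at $z=z_{i+1}$ would give $\mathbb Ee^{\langle\theta,\theta'\rangle}\le2e^{z_{i+1}}+2$, contrary to (7.7). So $\Psi_{\nu_0}(z_-)\ge e^{-Im^2}$ for every $\nu_0$ on $A$. Apply (7.2) and Lemma 4.4(a).

**Proof of (ii).** Let $\omega=\max_km^{2k}\Psi(z_-+k/11)$, $k_0=\lceil4ez_-\rceil$ and $\gamma=m^{-2k_0}$. Suppose that $\pi(A)>\omega\gamma^{-I}$. Then $\nu_0=\pi(\cdot\mid A)$ satisfies (7.8), and the resulting $\nu$ has $\Psi_\nu(z_-+k/11)\le m^{-2k}$ for all $k$.

Use (7.9) with $z=z_{i+1}$ for $k\le k_0$, and with $z=z_-+k/11$ for $k>k_0$. In both ranges its second term is at most $2$. For $k>k_0$,

$$\frac{(z_-+k/11)^k}{k!}\le\Big(\frac{ez_-}k+\frac e{11}\Big)^k\le2^{-k}.$$

So $\mathbb Ee^{\langle\theta,\theta'\rangle}\le2e^{z_{i+1}}+2e+2\le10e^{z_{i+1}}$, contrary to (7.7). Thus $\pi(A)\le\omega m^{2Ik_0}\le\omega m^{C\log N}$, and Lemma 4.4(a) proves (ii).

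**Upper bound in (i).** Decreasing $\epsilon$ strengthens this claim, so assume $r:=(1+\epsilon)\varrho<u$. Use the query $q(\mathbf x)=\mathbb 1\{\langle w,\mathbf x\rangle\ge\sqrt{2u\log N}\}$, for which $\mathbb E_0q\le N^{-u}$.

If $\langle w,\theta_S\rangle\ge\sqrt{z_+}$, then Gaussian tail estimates give

$$\Delta_S\ge\alpha\big(N^{-(\sqrt u-\sqrt r)^2+o(1)}-N^{-u}\big)\ge N^{-(1+u)/2+\epsilon'}$$

for a constant $\epsilon'>0$. The last step uses $(\sqrt u-\sqrt r)^2<(y-1)^2\varrho$ and (7.4). Since $u\le1$,

$$\tau_0+\tau_S\le\frac4{3N}+2\sqrt{\frac{2(N^{-u}+\Delta_S)}N}=o(\Delta_S).$$

Hence $\mathcal D^\circ(q)$ contains $H(w,\sqrt{z_+}/m)$, and Lemma 4.4(b) applies. ∎

### 7.6 Proof of Corollary 5.2

Put $D=\log(d/s)\asymp\log d$ and $t_0=s^2/d$. By (5.1), $1\le m^2\le d$ for large $d$, and $\beta^{-2}$ exceeds $\max\{1,t_0\}$ by a power of $d$.

(i) Fix a small $\delta>0$. We distinguish two cases according to the capacity $\bar\eta\ge1$.

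*Case 1: $\bar\eta\ge d^{2p_\beta-\delta}$.* Then $N\le N_1:=nd^{\delta-2p_\beta}$. Apply Theorem 5.1(ii) at $N_1$, with parameters $p_\alpha/(p_n-2p_\beta+\delta)$ and $\delta$ in place of $\zeta$ and $\epsilon$. By Lemma 7.1(a), uniformly in $k$,

$$\Psi(z_-+k/11)\le\exp\{-(1-o(1))(z_-+k/11)D/\beta^2\}.$$

Since $D/\beta^2$ grows like a power of $d$, the factor $m^{2k}$ is absorbed by the term $k/11$. Also $m^{C\log N_1}=e^{O(\log^2d)}=e^{o(L_{\rm SM})}$. By continuity of $\varrho$, we have $z_-D/\beta^2\ge(1-\epsilon/2)L_{\rm SM}$ when $\delta$ is small enough. The risk is therefore at least

$$1-T\exp\{-(1-\epsilon/2-o(1))L_{\rm SM}\}=1-o(1).$$

*Case 2: $\bar\eta<d^{2p_\beta-\delta}$.* Then $N\ge1$. Let $z=\min\{1,1/(N\alpha^2)\}/100$ and $\rho_k^2=kz/m^2$. Since $a_k=\alpha^2m^{2k}/k!$,

$$\sum_{k\ge1}a_k\rho_k^{2k}\le\alpha^2\sum_{k\ge1}(ez)^k\le2e\alpha^2z\le\frac1{18N}.$$

By (5.1) and the case assumption, there is $\delta'>0$ with

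$$t:=\frac z{\beta^2}=\frac1{100}\min\Big\{\frac1{\beta^2},\frac{\bar\eta}{n\alpha^2\beta^2}\Big\}\ge d^{\delta'}\max\{\bar\eta,t_0\}.$$

Lemma 7.1(a) gives $\Phi(\rho_k)\le e^{-kt}$ for all $k\ge1$. Apply Theorem 4.2(ii) with $\lambda=0$ and $\epsilon=1/2$, and recall that $T\le|\mathcal Q|\le e^{\bar\eta}$. The risk is at least

$$1-54\,n\,e^{\bar\eta}\{\exp(de^{-t})-1\}=1-o(1).$$

(ii) Let $\ell=\lceil(1+\epsilon/2)L_{\rm SM}/D\rceil=d^{2p_\beta+o(1)}\le s$ and $T=\lceil d(ed/s)^\ell\rceil$. Then $\log T=(1+\epsilon/2+o(1))L_{\rm SM}$, and Lemma 7.1(b) gives $M_T(\sqrt{\ell/s})\ge1-e^{-d}$.

With a query space of size $T$, we have $N=(n\beta^2)^{1+o(1)}$. Thus $\alpha=N^{-\zeta+o(1)}$ and $\beta^2\ell\ge(1+\epsilon/3)\,2\varrho(\zeta)\log N$. By Theorem 5.1(i), the risk is at most $e^{-d}+4\xi$. ∎

### 7.7 Proof of Theorem 6.1

Take $\lambda=(1+\beta)^{-1/2}$, so that $c^\circ\to8$ and $c^*\to2$ as $\beta\to0$. Caps above level one are empty, so replacing a level $\rho$ by $\min\{\rho,2\}$ does not change $M_{KT}$. For $\rho\le2$,

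$$\chi(\rho)^2=(1-\beta^2\rho^4)^{-1/2}-1=(1+O(\beta^2))\,\beta^2\rho^4/2.$$

This is at most $(1+O(\beta^2))(1-\epsilon)^4\cdot8/N$ when $\rho\le(1-\epsilon)\rho_*$. It is at most a quarter of that bound when $\rho\le(1-\epsilon)\rho_*/\sqrt2$. For small $\beta$ we also have $\chi(1)^2\le\beta^2$ and $c^*,c^\circ\ge1$. Both lower bounds now follow from Theorem 4.2(i).

For the upper bound, choose a constant $b$ with $\mathbb E[G^2\mathbb 1\{2G^2<b\}]\ge1/(1+\epsilon)$. Use the query $q(\mathbf x)=\min\{\langle w,\mathbf x\rangle^2,b\}/b$. Under $\mathbb P_S$, the projection is $\mathcal N(0,1+z)$ with $z=\beta\langle w,v_S\rangle^2\le1$. Differentiating in $z$ gives $\Delta_S\ge z/(b(1+\epsilon))$. On $H(w,(1+\epsilon)\rho_*)$, therefore,

$$\Delta_S\ge\frac{4(1+\epsilon)}{b\sqrt N}.$$

Truncation does not increase variance, so $\sigma_0,\sigma_S\le\sqrt2(1+\beta)/b$. For $N\ge b^2$ and $\beta<\epsilon$, it follows that $\tau_0+\tau_S\le4(1+\beta)/(b\sqrt N)<\Delta_S$. Apply Lemma 4.4(b). ∎

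### 7.8 Proof of Corollary 6.2

Put $D=\log(d/s)$, $t_0=s^2/d$, $\Gamma=4s/(\beta\sqrt n)$ and $L=L_{\rm PC}=\Gamma^2D^2$. The assumptions give $s\le d^{2/3}$ for large $d$, and

$$D\asymp\log d,\qquad\frac\Gamma{\max\{1,t_0\}}\to\infty,\qquad\frac LD=o(s),\qquad\frac nL\to\infty.$$

Under (3.1) we have $s\rho_*^2=\Gamma\sqrt{\bar\eta}$. Since $N\beta^2\le s^2$, the factor in Theorem 6.1 satisfies $\log K=O(\log d)$. Below we apply that theorem with a parameter $\delta$ that is small in terms of $\epsilon$.

(i) Here $1\le\bar\eta\le L$ for large $d$, so $N\to\infty$. Lemma 7.1(a) gives

$$\Phi((1-\delta)\rho_*)\le\exp\{-(1-o(1))(1-\delta)^2\sqrt{L\bar\eta}\}.$$

Also $\log|\mathcal Q|\le\sqrt{(1-\epsilon)L\bar\eta}$ and $\log K=o(\sqrt L)$. If $(1-\delta)^2>\sqrt{1-\epsilon}$, then $K|\mathcal Q|\,\Phi((1-\delta)\rho_*)\to0$, which proves (i).

(ii) Let $\ell=\lceil(1+\epsilon/2)L/D\rceil\le s$ and $T=\lceil d(ed/s)^\ell\rceil$. A query space of size $T$ has $\bar\eta=(1+\epsilon/2+o(1))L$, and so

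$$s\rho_*^2=\sqrt{1+\epsilon/2+o(1)}\cdot L/D\le\ell/(1+\delta)^2.$$

Lemma 7.1(b) and Theorem 6.1 bound the risk by $e^{-d}+4\xi$.

(iii) By (i), we may assume $N\le N_1:=n/((1-\epsilon)L)$. The bound on $R^*(T,N_1)$ and Lemma 7.1(a) show that the risk is at least

$$1-KT\exp\{-(1-o(1))(1-\delta)^2\sqrt{1-\epsilon}\;L/2\}=1-o(1).\qquad∎$$

### 7.9 Auxiliary Result

**Lemma 7.1.** Let $p=es/d<1/2$ and $t_0=s^2/d$.

(a) If $(\mathcal C,\pi)$ is spread and $t\ge e^2t_0$, then

$$\Phi(\sqrt{t/s})\le\exp\Big\{-(\sqrt t-e\sqrt{t_0})^2\log\frac{1-p}p\Big\}.$$

The right-hand side is $\exp\{-(1-o(1))\,t\log(d/s)\}$ when $d/s\to\infty$ and $t/t_0\to\infty$.

(b) For any class, any prior and any integer $1\le\ell\le s$,

$$M_T(\sqrt{\ell/s})\ge1-\exp\{-T(s/(ed))^\ell\}.$$

*Proof.* (a) We use the inequality of Kearns and Saul (1998), proved in full by Berend and Kontorovich (2013). For $0<p<1/2$ and real $x$, it states that

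$$\log(1-p+pe^x)\le px+\frac{(1-2p)x^2}{4\log((1-p)/p)}.$$

Replacing the entries of $w$ by their absolute values only enlarges the cap, so assume $w\ge0$. For $x\ge0$, the spread property gives

$$\mathbb E_\pi e^{x\langle w,\mathbf 1_S\rangle}=\sum_{\mathcal K\subseteq[d]}\pi(\mathcal K\subseteq S)\prod_{j\in\mathcal K}(e^{xw_j}-1)\le\prod_{j=1}^d(1-p+pe^{xw_j}).$$

Since $\sum_jw_j\le\sqrt d$ and $p\sqrt d=e\sqrt{t_0}$, the last product is at most

$$\exp\Big\{xe\sqrt{t_0}+\frac{x^2}{4\log((1-p)/p)}\Big\}.$$

Apply Markov's inequality to the event $\langle w,\mathbf 1_S\rangle\ge\sqrt t$ and optimize over $x$.

(b) A uniformly random $\ell$-subset $\mathcal K$ of $[d]$ lies in a given $S$ with probability $\binom s\ell/\binom d\ell\ge(s/(ed))^\ell$. In that event $S\in H(\mathbf 1_{\mathcal K}/\sqrt\ell,\sqrt{\ell/s})$. So $T$ independent choices leave an expected prior mass of at most $\exp\{-T(s/(ed))^\ell\}$ uncovered. ∎

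## References

Barak, B., Kelner, J. and Steurer, D. (2014). Rounding sum-of-squares relaxations. *STOC*.

Berend, D. and Kontorovich, A. (2013). On the concentration of the missing mass. *Electronic Communications in Probability* 18.

Brennan, M., Bresler, G., Hopkins, S. B., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*. arXiv:2009.06107.

Chen, S., Misiakiewicz, T., Zadik, I. and Zhang, P. (2025). An optimized Franz–Parisi criterion and its equivalence with SQ lower bounds. arXiv:2506.06259.

Choi, I., Patil, P. and Rinaldo, A. (2026). On statistical-computational gaps in graph combinatorial testing problems. arXiv:2610.41995.

Diakonikolas, I., Kane, D. M., Ren, L. and Sun, Y. (2023). SQ lower bounds for non-Gaussian component analysis with weaker assumptions. *NeurIPS*.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

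Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. *Foundations of Computational Mathematics* 24.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* 32.

Fan, J., Liu, H., Wang, Z. and Yang, Z. (2018). Curse of heterogeneity: Computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.

Feldman, V. (2017). A general characterization of the statistical query complexity. *COLT*. arXiv:1608.02198.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2013). Statistical algorithms and a lower bound for detecting planted cliques. *STOC*. arXiv:1201.1214.

Feldman, V., Perkins, W. and Vempala, S. (2015). On the complexity of random satisfiability problems with planted solutions. *STOC*. arXiv:1311.4821.

Fox, J. and Sudakov, B. (2011). Dependent random choice. *Random Structures & Algorithms* 38.

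Holtzman, G., Soffer, A. and Vilenchik, D. (2020). A greedy anytime algorithm for sparse PCA. *COLT*.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* 6.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45.

Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. *UAI*.

Kelley, Z. and Meka, R. (2023). Strong bounds for 3-progressions. *FOCS*.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis* 12.

Wang, Z., Gu, Q. and Liu, H. (2015). Sharp computational-statistical phase transitions via oracle computational model. arXiv:1512.08861.
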